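# Large dimension asymptotics for Bayesian and ensemble filters with random polynomial dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** For nonlinear dynamics, the large ensemble limit of the ensemble Kalman filter (EnKF) is not the Bayesian filter, and the importance weights that remove the bias tend to collapse in high dimension. We ask whether an ensemble method can avoid both defects when the drift is an isotropic Gaussian random polynomial of the normalized state and the noises are isotropic, Gaussian and nondegenerate. The degree and strength of the nonlinearity are arbitrary, and there is no spatial structure. Errors are mean squares per coordinate, averaged over the drift, and the dimension $m$ tends to infinity before time does.

If the drift is redrawn at each step and a fixed positive fraction of the coordinates is observed, we compute the limiting Bayesian error from a scalar control problem, for all but countably many observation noise levels. If all coordinates are observed, and the drift is either redrawn or kept fixed, then an iterated, derivative–free ensemble filter without weights reproduces the Bayesian mean and finite–dimensional marginals to any accuracy, after a transient. It uses a bounded number of ensembles per time step, of any size $N$ with $N/m\to\infty$. In the same setting, if the polynomial is nonlinear, the EnKF has a strictly larger long–time error, whatever its ensemble size. Full observation cannot be dropped: for redrawn quadratic drifts with at most one coordinate in eight observed, the Bayesian error after finitely many steps vanishes with the noise, while the error of the iterated filter stays at least $2/3$.

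**Key-words:** data assimilation, ensemble Kalman filter, Bayesian filter, high dimension, approximate message passing, mutual information.

## 1 Introduction

The EnKF [13] was designed for states of very large dimension. Le Gland, Monbet and Tran [18] proved that it converges as the ensemble grows, and that for nonlinear dynamics its limit generally differs from the Bayesian filter. They ended by asking whether it can be improved. They pointed to importance weights as a remedy, and noted that weights may collapse in high dimension [24].

Later work has clarified both sides of this dilemma. Weighted versions of the EnKF are consistent in fixed dimension under a variance condition [17], but they are also exposed to collapse [20]. The EnKF is accurate for nearly linear models [8]. Nonlinear transport filters converge to their own mean–field limits [16]. Local particle filters have dimension–free errors on weakly coupled lattices [22]. These results do not say whether the Bayesian filter is within reach when the dimension is large, the nonlinearity is strong and all coordinates interact. Nor do they say whether the bias of the EnKF matters there. We answer both questions for fully observed random polynomial systems, and we compute the Bayesian error under partial observation when the drift is redrawn at each step.

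Inference for random dynamics has been studied by methods of statistical physics, for linear systems [7] and kinetic Ising models [1]. Static inversion of a Gaussian random polynomial has been treated by the replica method [14, 4]. The closest rigorous result that we know is the free energy formula of Chen and Xia [9], for a stack of independent generalized linear layers observed at its output. It does not address efficient algorithms or the repeated use of one map.

### 1.1 Random polynomial dynamics

On $\mathbb R^m$, write $|x|$ for the Euclidean norm, $\langle x,x'\rangle=x^*x'/m$ and $\|x\|^2=\langle x,x\rangle$. Fix a polynomial $\xi(t)=\sum_{p\ge1}c_pt^p$ with $c_p\ge0$ and $0<\xi(1)<1$, and set $q=1-\xi(1)$. Define
$$\Phi(x)=\big(\sqrt{c_p}\,m^{-p/2}x^{\otimes p}\big)_p\ ,\qquad g_k(x)=G_k\Phi(x)\ ,\qquad f_k=g_k\circ\varpi\ ,\qquad \varpi(x)=\frac{x}{\max(\|x\|,\frac12)}\ ,$$
where the matrix $G_k$ has $m$ rows and i.i.d. standard Gaussian entries. The coordinates of $g_k$ are independent random polynomials with covariance $\Phi(x)^*\Phi(x')=\xi(\langle x,x'\rangle)$. The normalization $\varpi$ makes $f_k$ bounded and globally Lipschitz. We consider
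$$X_k=f_k(X_{k-1})+W_k\ ,\qquad W_k\sim\mathcal N(0,qI)\ ,\qquad X_0\sim\mathcal N(0,I)\ ,$$
$$Y_k=HX_k+V_k\ ,\qquad V_k\sim\mathcal N(0,rI)\ ,$$
where $r>0$, and $H$ keeps the first $d$ coordinates, with $d/m\to\alpha\in(0,1]$. The initial state, the noises and the family $G=(G_k)$ are independent. We call $\rho=1/r$ the precision, and say that observation is *full* if $d=m$. One of the following assumptions is always in force.

**Assumption A** The matrices $G_k$ are independent.

**Assumption B** The matrices $G_k$ are all equal, so that the system is autonomous.

These systems belong to the class studied in [18]. The linear part may be absent. The factor $\xi'(1)$, by which the drift multiplies the mean square of a small perturbation tangent to the unit sphere, may be arbitrarily large.

The drift is known to the observer. The Bayesian filter $\mu_k$ is the law of $X_k$ given $(G,Y_{0:k})$. Its mean is $\widehat X_k$, and its error is $\mathcal E_k=\mathbb E\|X_k-\widehat X_k\|^2$.

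### 1.2 An iterated ensemble filter without weights

Define
$$\sigma(e)=1-\xi(1-e)\ ,\qquad L(s,\lambda)=\alpha\log(1+s(\rho+\lambda))+(1-\alpha)\log(1+s\lambda)\ .$$
On $[0,1]$, the function $\sigma$ is concave and increases strictly from $q$ to $1$.

The filter sweeps repeatedly over a window $k-w\le j\le k$, where $1\le w\le k$. At sweep $n$, time $j$ carries a forecast $\phi_j^n$ of variance $s_j^n$, and a vector $\beta_j^n$ that summarizes later observations with precision $\lambda_j^n$. Initially $s=1$, $\lambda=0$ and $\phi=\beta=0$. The quantities $s_{k-w},\phi_{k-w},\lambda_k,\beta_k$ keep these values. The other scalars follow the deterministic recursion
$$\begin{gathered}e_j^n=\partial_\lambda L(s_j^n,\lambda_j^n)\ ,\qquad \nu_j^n=\partial_sL(s_j^n,\lambda_j^n)\ ,\qquad t_j^n=1-e_j^n\ ,\\ s_{j+1}^{n+1}=\sigma(e_j^n)\ ,\qquad\lambda_j^{n+1}=\xi'(t_j^n)\,\nu_{j+1}^n\ .\end{gathered}\tag{1}$$
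The analysis step is a Kalman update,
$$x_j^n=\big((1/s_j^n+\lambda_j^n)I+\rho H^*H\big)^{-1}\big(\phi_j^n/s_j^n+\rho H^*Y_j+\beta_j^n\big)\ ,\qquad\omega_j^n=(x_j^n-\phi_j^n)/s_j^n\ .\tag{2}$$
In the forecast step, for $j<k$, put $x=x_j^n$ and $e=e_j^n$. Draw a fresh ensemble $z^1,\dots,z^N$ from $\mathcal N(x,eI)$, and compute
$$\bar f_j^n=\frac1N\sum_{i=1}^Nf_{j+1}(z^i)\ ,\qquad A_j^n=\Big(I+\frac{xx^*}{me}\Big)\frac1{Ne}\sum_{i=1}^N(z^i-x)\,(f_{j+1}(z^i)-\bar f_j^n)^*\,\omega_{j+1}^n\ .\tag{3}$$
Then set
$$\begin{aligned}\phi_{j+1}^{n+1}&=\bar f_j^n-\xi'(t_j^{n-1})\,e_j^n\,\omega_{j+1}^{n-1}\ ,\\ \beta_j^{n+1}&=A_j^n+\big(\xi'(t_j^{n-1})\,\nu_{j+1}^n-\xi''(t_j^{n-1})\,\nu_{j+1}^{n-1}\,e_j^n\big)\,x_j^{n-1}\ ,\end{aligned}\tag{4}$$
where the last terms are absent for $n=0$. After $n$ sweeps, the estimates are $\tilde x_j=x_j^n/\max(1,\|x_j^n\|)$, and the analysis ensemble is an $N$–sample from $\mathcal N(\tilde x_k,e_k^nI)$.

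The filter needs the function $\xi$, but otherwise uses the drift as a black box. It costs $wnN$ model runs and $O(wnNm)$ further operations. It resembles the iterative ensemble smoothers of [5]. The memory terms in (4) are Onsager corrections, as in approximate message passing [21, 19].

Our results are the following. In each of them, $m\to\infty$ at fixed $k$, and the iterated filter uses $N/m\to\infty$.

- Under Assumption A, for every $\alpha$ and all but countably many $r$, the limit of $\mathcal E_k$ is given by a scalar control problem (Theorem 5.1).
- Under either assumption, with full observation and for large $k$, the iterated filter approximates the Bayesian mean and finite–dimensional marginals to any accuracy, with $w$ and $n$ independent of $m$ and $k$. No condition is placed on $\xi$ or $r$ (Theorem 5.2).
- In the same setting, if $\xi$ is not linear, every estimate that is affine in the current observation has a strictly larger error for large $k$. This includes the EnKF mean (Theorem 5.3).
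- Under Assumption A, for quadratic drifts with $\alpha\le1/8$, $r=q$ and $k\ge1/\alpha$, the Bayesian error is $O(q)$, whereas that of the iterated filter is at least $2/3$ (Theorem 5.4).

The second result is the least expected, since iterations of this kind often stop at a suboptimal fixed point. Section 2 shows that under full observation there is only one fixed point in the long–time limit. Section 3 analyses the iteration by the conditioning method of [6, 3], used for random polynomials in [12]. Section 4 bounds the Bayesian error by adding measurements one at a time [23] along an adaptive path [2], with an induction over layers as in [9], and by an area argument as in [10]. The theorems are in Section 5, and open questions in Section 6.

Expectations include the average over $G$, while conditional laws and mutual informations are always conditional on $G$. We write $x\approx x'$ if $\|x-x'\|\to0$ in probability as $m\to\infty$.

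## 2 Identification of the limit, and a priori estimates

In Sections 2.1 and 3, the precision may take a different value $\rho_j>0$ at each time. The functions $L$ and $c$ are then read with the precision of the relevant time.

### 2.1 A scalar control problem

On the window $0\le j\le k$, the fixed points of (1) are the solutions with $\lambda_j\ge0$ of
$$e_j=\partial_\lambda L(s_j,\lambda_j)\ ,\quad s_{j+1}=\sigma(e_j)\ ,\quad\lambda_j=\sigma'(e_j)\,\partial_sL(s_{j+1},\lambda_{j+1})\ ,\quad s_0=1\ ,\quad\lambda_k=0\ .\tag{5}$$
Define $\bar e(s)=\partial_\lambda L(s,0)=\alpha s/(1+\rho s)+(1-\alpha)s$, and
$$c(s,e)=\sup_{\lambda\ge0}\,[L(s,\lambda)-\lambda e]\ ,\qquad\mathcal C_k(e_0,\dots,e_{k-1})=\sum_{j=0}^{k-1}c(s_j,e_j)+L(s_k,0)\ ,$$
where $e_j\in(0,1]$, $s_0=1$ and $s_{j+1}=\sigma(e_j)$. The supremum is attained at the unique $\lambda$ such that $\partial_\lambda L(s,\lambda)=\min(e,\bar e(s))$. Hence $c$ is continuously differentiable, with
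$$\partial_ec=-\lambda\ ,\qquad\partial_sc=\partial_sL(s,\lambda)>0\ ,\qquad\partial_\rho c=\alpha/(1/s+\lambda+\rho)\ .\tag{6}$$

**Lemma 2.1** *In (1), each $e_j^n$ decreases strictly with $n$, and each $\lambda_j^n$ with $j<k$ increases strictly. For $w=k$, the limits solve (5). The function $\mathcal C_k$ attains its minimum, and every minimizer, completed by $e_k=\bar e(s_k)$, solves (5).*

Proof. The function $\partial_\lambda L$ increases strictly in $s$ and decreases strictly in $\lambda$, and the reverse holds for $\partial_sL$. The first sweep strictly lowers every $s_j$ but the first, and strictly raises every $\lambda_j$ but the last. By induction, every sweep does so. Since $s\ge q$ and $\lambda\le\xi'(1)/q$, the limits exist.

We have $c\ge\max(0,\log(1+q/e)-1)$, so minimizers exist. A minimizer has $e_j<1$, because $c(s_j,\cdot)$ is constant near $1$ while the next term increases strictly with $e_j$. Stationarity and (6) give the equation for $\lambda_j$ in (5). In particular $\lambda_j>0$, hence $e_j=\partial_\lambda L(s_j,\lambda_j)$. □

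### 2.2 Uniqueness under full observation

Let $\alpha=1$, so that $\partial_\lambda L=(1/s+\rho+\lambda)^{-1}$ and $\partial_sL=(s-\partial_\lambda L)/s^2$. For $e\in(0,1)$, define
$$u=\frac{\sigma(e)}e\ ,\qquad\ell=-\frac{u'}u=\frac1e-\frac{\sigma'}\sigma\ ,\qquad\rho_*=\ell\,\Big(1-\frac1u\Big)\ .$$

**Lemma 2.2** *On $(0,1)$, we have $u>1$, $\ell>0$ and*
$$(u-1)\,\ell'<\ell^2\ .\tag{7}$$
*Consequently $\rho_*'<0$, and $\rho_*$ has a smooth decreasing inverse $e_*:(0,\infty)\to(0,1)$.*

Proof. With $t=1-e$, we have $u=\sum_{i\ge0}a_it^i$, where $a_i=1-\sum_{p\le i}c_p$. These coefficients are nonincreasing, with $a_0=1$ and $a_i\ge q$. Thus $u>1$, $u'<0$ and $u''>0$. Inequality (7) reads
$$(u-2)\,u'^2<u(u-1)\,u''\ ,$$
which is clear if $u\le2$.

Suppose $u>2$. There is a random integer $T\ge1$ with $\mathbb P[T>i]=a_it^i$. Put $B=\mathbb E\,T(T-1)$. Then
$$u=\mathbb ET\ ,\qquad-tu'=B/2\ ,\qquad 3t^2u''=\mathbb E\,T(T-1)^2-B\ .$$
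The Cauchy–Schwarz inequality gives $\mathbb E\,T(T-1)^2\ge B^2/u$, and the Jensen inequality gives $B\ge u(u-1)$. Therefore
$$3t^2u''\ge\frac{B^2}u-\frac{B^2}{u(u-1)}=\frac{4t^2u'^2\,(u-2)}{u(u-1)}\ ,$$
which proves (7). Finally, $\rho_*'=((u-1)\ell'-\ell^2)/u$, $\rho_*(0+)=\infty$ and $\rho_*(1-)=0$. □

Fix $\rho>0$ and $\tilde\rho\in[0,\rho]$, and write $e_*=e_*(\rho)$. Define
$$R(y,x,z)=\frac1{\sigma(y)}+\rho-\ell(x)-\frac{z\,\sigma'(x)}{\sigma(x)^2}\ .$$
This function decreases in $y$ and $z$, and $R(x,x,x)=\rho-\rho_*(x)$. A *chain* is a sequence $(e_j)$ in $(0,1)$, ending at index $0$, such that
$$R(e_{j-1},e_j,e_{j+1})=0\quad(j<0)\ ,\qquad 1/e_0=1/\sigma(e_{-1})+\tilde\rho\ .$$
A chain of length $k\ge1$ is indexed by $-k\le j\le0$ and has a boundary value $e_{-k-1}=b\in[e_*,1]$. An infinite chain is indexed by $j\le0$ and is required to satisfy $e_j\ge e_*$. Up to a shift of time, chains of length $k$ are the solutions of (5) for the precisions
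$$\rho_0=\rho+1/\sigma(b)-1\ ,\qquad\rho_j=\rho\quad(0<j<k)\ ,\qquad\rho_k=\tilde\rho\ .\tag{8}$$

**Proposition 2.3** *There is at most one chain of each length with $b=e_*$, and there is exactly one infinite chain. The last term $e_\infty(\rho,\tilde\rho)$ of the infinite chain is continuous in $(\rho,\tilde\rho)$. It is the limit of the last terms of any sequence of chains whose lengths tend to infinity. With*
$$e_{\rm B}=e_\infty(\rho,\rho)\ ,$$
*we have $e_\infty(\rho,0)=\sigma(e_{\rm B})$.*

Proof. *Bounds.* Backward induction gives $e_{j+1}\le\sigma(e_j)$ and $e_j\le1/(1+\rho)$ for $j<0$. Suppose that a finite chain has minimum $e_j<e_*$. If $j<0$, then $0\le R(e_j,e_j,e_j)=\rho-\rho_*(e_j)$. If $j=0$, then $\rho\ge1/e_0-1/\sigma(e_0)\ge\rho_*(e_0)$, since $\ell(e)\le1/e$. Both contradict Lemma 2.2. Hence every chain lies in the compact interval $[e_*,\sigma(1/(1+\rho))]$.

*Convexity.* Since $1/\sigma$ is convex, for $j<0$ we have
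$$0=R(e_{j-1},e_j,e_{j+1})\ge\rho-\rho_*(e_j)-\frac{\sigma'(e_j)}{\sigma(e_j)^2}\,(e_{j-1}-2e_j+e_{j+1})\ .$$
Thus every chain is a convex sequence. If $b=e_*$, it is therefore nondecreasing. An infinite chain is convex and bounded, so it is also nondecreasing. Its limit at $-\infty$ solves $R(x,x,x)=0$, and so equals $e_*$.

*Uniqueness.* Let $e$ and $\tilde e$ be two infinite chains, or two chains of the same length with $b=e_*$. If they differ, we may assume that $\tilde e_j/e_j$ has a maximum larger than $1$, attained at some index $j$.

Suppose $j=0$. Then $\tilde e_0/\tilde e_{-1}\ge e_0/e_{-1}$. The last equation of a chain reads $e_0/\sigma(e_{-1})+\tilde\rho e_0=1$. Its left side increases strictly when $(e_{-1},e_0)$ is scaled up, because $u$ decreases. It increases further when $e_{-1}$ is lowered. This is a contradiction.

Suppose $j<0$. Put $\kappa_-=e_j/e_{j-1}\ge1$ and $\kappa_+=\tilde e_{j+1}/\tilde e_j$, and let
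$$h(x)=x\,R(x/\kappa_-,x,\kappa_+x)\ .$$
Maximality gives $\kappa_+e_j\le e_{j+1}$ and $\tilde e_j/\kappa_-\ge\tilde e_{j-1}$. Hence $h(e_j)\ge0\ge h(\tilde e_j)$. By convexity of $\tilde e$, we also have
$$\kappa_+-1\ge1-1/\kappa_-\ .\tag{9}$$
Let $e_j<x<\tilde e_j$ and $y=x/\kappa_-$. Functions without an argument are evaluated at $x$. Using $x^2\sigma'/\sigma^2=(1-x\ell)/u$ and $(1/u)'=\ell/u$, we find
$$h'(x)=\frac{\ell(y)}{u(y)}+\rho-\ell-x\ell'\Big(1-\frac{\kappa_+}u\Big)+\frac{\kappa_+x\ell^2}u\ .$$
Since $y>e_*$, we have $\rho>\ell(y)-\ell(y)/u(y)$. Moreover $\kappa_+\le u(\tilde e_j)\le u$. Thus (7) yields
$$h'(x)>\ell(y)-\ell+\frac{\ell^2\,x\,(\kappa_+-1)}{u-1}\ .$$
Inequality (7) also says that $(1/\ell)'>-1/(u-1)$. As $u$ decreases, $1/\ell(y)\le1/\ell+(x-y)/(u-1)$, and therefore $\ell(y)\ge\ell-\ell^2(x-y)/(u-1)$. By (9), $x-y\le x(\kappa_+-1)$. Hence $h'>0$ on $(e_j,\tilde e_j)$, again a contradiction.

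*Limits.* Finite chains exist for $\tilde\rho>0$ by Lemma 2.1. Take chains whose lengths are infinite or tend to infinity, and whose parameters converge. By the bounds above, they have subsequential limits, and each such limit is an infinite chain. Uniqueness gives the convergence and continuity statements. If $\tilde\rho=0$, then $e_0=\sigma(e_{-1})$, and deleting $e_0$ leaves the infinite chain for $(\rho,\rho)$. □

### 2.3 A priori estimates

Let $G_{k,p}$ be the block of $G_k$ of degree $p$, and $g_{k,p}$ the corresponding homogeneous part of $g_k$. Let $M_k$ be the largest value of $|G_{k,p}(v_1\otimes\dots\otimes v_p)|/\sqrt m$, over $p$ and over Euclidean unit vectors.

The usual net argument and Gaussian concentration show that $M_k$ has moments bounded uniformly in $m$, and that $\mathbb P[M_k>M]\to0$ for some constant $M$ depending only on $\xi$. In the norm $\|\cdot\|$, the map $g_k$ and its derivatives are bounded by $CM_k$ on bounded sets, and $f_k$ is bounded and Lipschitz with constant $CM_k$. In particular, $\|X_k\|$ has moments bounded uniformly in $m$ and $k$.

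**Lemma 2.4** *Fix $e\in(0,1)$, and let $\mathbb E_z$ average over $z\sim\mathcal N(x,eI)$. The map $x\mapsto\mathbb E_zg_{k,p}(z)-g_{k,p}(x)$ and its derivative tend to zero in probability, uniformly on $\|x\|\le2$.*

Proof. By the Wick formula, the difference is a finite sum of terms $\sqrt{c_p}\,e^lm^{-p/2}G'x^{\otimes(p-2l)}$ with $l\ge1$. Here $G'$ is obtained from $G_{k,p}$ by contracting $l$ pairs of indices, so it has i.i.d. $\mathcal N(0,m^l)$ entries. The estimate above, applied to $m^{-l/2}G'$, shows that each term and its derivative are of order $m^{-l/2}$. □

## 3 Control of the iterated ensemble filter

### 3.1 Consistency of the ensemble statistics

**Lemma 3.1** *Let $x$ and $\omega$ be random vectors, possibly depending on $G$, such that $\|x\|^2\to1-e$ in probability and $\|\omega\|$ is bounded in probability. If $N/m\to\infty$, the statistics (3) formed with $x$, $\omega$ and $f=g\circ\varpi$ satisfy $\bar f\approx g(x)$ and $A\approx Dg(x)^*\omega$.*

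Proof. Condition on $(G,x,\omega)$. The function $\theta(z)=\omega^*f(z)$ is Lipschitz with constant $CM_k|\omega|$. Gaussian concentration gives
$$\mathbb E_z\|(z-x)(\theta(z)-\mathbb E_z\theta)\|^2\le CM_k^2\,m\,\|\omega\|^2\ .$$
The sampling error in the empirical covariance in (3) is therefore of order $\sqrt{m/N}$, and the effect of empirical centering is smaller. Integrating by parts, we obtain $\bar f\approx\mathbb E_zf(z)$ and $A\approx(I+xx^*/(me))\,\mathbb E_zDf(z)^*\omega$.

For $\|z\|>\frac12$, we have $Df(z)^*=\|z\|^{-1}(I-zz^*/|z|^2)\,Dg(\varpi(z))^*$. Since $\|z\|\to1$, the bounds of Section 2.3 give $\mathbb E_zf(z)\approx\mathbb E_zg(z)$ and
$$\mathbb E_zDf(z)^*\omega\approx\mathbb E_zDg(z)^*\omega-\mathbb E_z[z\,\gamma(z)]\ ,\qquad\gamma(z)=\langle Dg(z)z,\omega\rangle=\sum_pp\,\langle g_{k,p}(z),\omega\rangle\ .$$
The vector $\mathbb E_z[(z-x)\gamma(z)]$ has Euclidean norm at most $(\mathbb E_z\gamma^2)^{1/2}$, so it is negligible. Lemma 2.4 now gives $\bar f\approx g(x)$ and $\mathbb E_zDf(z)^*\omega\approx(I-xx^*/m)\,Dg(x)^*\omega$. Finally, $(I+xx^*/(me))(I-xx^*/m)-I$ tends to zero in operator norm. □

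### 3.2 Gaussian conditioning

View $G$ as a standard Gaussian element of a Euclidean space. Let $\mathcal F_0$ be generated by $X_0$ and the noises. A *query* is an $\mathcal F_{n-1}$–measurable linear map $\Lambda_n$ from this space to $\mathbb R^m$, and $\mathcal F_n$ is generated by $\mathcal F_{n-1}$ and $\Lambda_nG$. The number of queries is fixed.

**Lemma 3.2** *Suppose that the $\Lambda_n$ are bounded in probability in operator norm, and that $\Lambda_n\Lambda_i^*=\gamma_{ni}I+B_{ni}$ for $i\le n$, where $\gamma_{ni}$ is $\mathcal F_{n-1}$–measurable and $B_{ni}$ has bounded rank. Suppose that the symmetric matrix $\gamma$ converges in probability to a deterministic positive definite matrix $\Gamma$. Then one can construct successively centered Gaussian vectors $Z_n$, independent of $\mathcal F_0$ and with joint covariance $\Gamma\otimes I$, such that*
$$\Lambda_nG\approx Z_n+\sum_{i,i'<n}(\Gamma_{<n}^{-1})_{ii'}\,B_{ni}Z_{i'}\ ,$$
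*where $\Gamma_{<n}$ is the leading block of size $n-1$.*

Proof. Write $\gamma=KK^*$ with $K$ lower triangular, and put $U_n=\sum_{i\le n}(K^{-1})_{ni}\Lambda_i$. For $i\le n$, the operators $U_iU_n^*-\delta_{in}I$ have bounded rank. The intersection $E_n$ of their kernels is $\mathcal F_{n-1}$–measurable and has bounded codimension. If the leading block of $\gamma$ of size $n$ is not positive definite, an event of vanishing probability, take $E_n=\{0\}$.

Let $\mathcal H_n$ be the sum of the ranges of $\Lambda_1^*,\dots,\Lambda_n^*$. Given $\mathcal F_{n-1}$, the projection of $G$ on $\mathcal H_{n-1}^\perp$ is standard Gaussian. The map $U_n^*$ sends $E_n$ isometrically into $\mathcal H_n\ominus\mathcal H_{n-1}$, which has dimension at most $m$.

Let $\zeta_n$ be the projection of $U_nG$ on $E_n$, completed by an independent standard Gaussian vector in $E_n^\perp$. The $\zeta_n$ are i.i.d. standard Gaussian and independent of $\mathcal F_0$. The projection of $G$ on $\mathcal H_n\ominus\mathcal H_{n-1}$ differs from $U_n^*\zeta_n$ by a vector whose Euclidean norm is bounded in probability. Hence
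$$\Lambda_nG\approx\sum_{i\le n}\Lambda_nU_i^*\zeta_i=\sum_{i\le n}K_{ni}\zeta_i+\sum_{l\le i\le n}(K^{-1})_{il}\,B_{nl}\zeta_i\ .$$
In the last sum, the terms with $i=n$ are negligible, because $B_{nl}$ has bounded rank and is independent of $\zeta_n$. Replace $K$ by its limit and set $Z=K\zeta$. □

We use *value* queries $g_j(x)$ and *adjoint* queries $Dg_j(x)^*\omega$. Let $\Lambda$ and $\Lambda'$ be two queries to the same matrix, with primes marking the arguments of $\Lambda'$. Differentiating $\Phi(x)^*\Phi(x')=\xi(\langle x,x'\rangle)$ gives the following values of $\Lambda\Lambda'^*z$, where $\xi,\xi',\xi''$ are evaluated at $\langle x,x'\rangle$.

| | $\Lambda'$ value | $\Lambda'$ adjoint |
|---|---|---|
| $\Lambda$ value | $\xi\,z$ | $\xi'\,\langle x,z\rangle\,\omega'$ |
| $\Lambda$ adjoint | $\xi'\,\langle\omega,z\rangle\,x'$ | $\langle\omega,\omega'\rangle\,(\xi'\,z+\xi''\,\langle x,z\rangle\,x')$ |

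For queries to independent matrices, $\Lambda\Lambda'^*=0$.

Suppose that, up to $\approx$, the vectors $x$ and $\omega$ are linear combinations of $X_0$, the noises and the earlier $Z_i$. Suppose that the coefficients are deterministic, and constant on the observed block and on the unobserved block. Write $\partial_ix$ for the coefficient of $Z_i$ in $x$, averaged with weights $\alpha$ and $1-\alpha$. By the law of large numbers, $\langle x,\sum_{i'}(\Gamma_{<n}^{-1})_{ii'}Z_{i'}\rangle\to\partial_ix$. Lemma 3.2 then becomes
$$g_j(x)\approx Z+\sum_{i\ \rm adjoint}\xi'(\langle x,x_i\rangle)\,(\partial_ix)\,\omega_i\ ,\tag{10}$$
$$Dg_j(x)^*\omega\approx\tilde Z+\sum_{i\ \rm value}\xi'(\langle x,x_i\rangle)\,(\partial_i\omega)\,x_i+\sum_{i\ \rm adjoint}\xi''(\langle x,x_i\rangle)\,\langle\omega,\omega_i\rangle\,(\partial_ix)\,x_i\ ,\tag{11}$$
with sums over earlier queries to the same matrix. The covariance of two Gaussian parts is the limit of $\xi$ for value queries, and the limit of $\xi'\,\langle\omega,\omega'\rangle$ for adjoint queries. Gaussian parts of different types are independent.

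### 3.3 Evolution of the error

**Proposition 3.3** *Under Assumption A or B, fix $k,w,n$ and let $N/m\to\infty$. For every $j$ in the window, $\|\tilde x_j-X_j\|^2\to e_j^n$ in $\mathbb L^1$. The same holds for the exact iteration, in which (3) is replaced by $g_{j+1}(x_j^n)$ and $Dg_{j+1}(x_j^n)^*\omega_{j+1}^n$.*

Proof (by induction). Consider the exact iteration. First make the value queries at $\varpi(X_0),\varpi(X_1),\dots$ that generate the signal. Since $\xi(0)=0$, they give $X_j\approx Z_j^\infty+W_j$ for $j\ge1$, where the $Z_j^\infty$ are independent with variance $\xi(1)$. In particular $\|X_j\|\to1$ and $\varpi(X_j)\approx X_j$.

The induction assumption is that, for $l\le n$,
$$\phi_j^l\approx Z_j^l\ ,\qquad\beta_j^l\approx\lambda_j^lX_j+\tilde Z_j^l\ .$$
Here $Z_j^l$ and $\tilde Z_j^l$ are the Gaussian parts of $g_j(x_{j-1}^{l-1})$ and $Dg_{j+1}(x_j^{l-1})^*\omega_{j+1}^{l-1}$, or zero if there is no such query. We also assume that Gaussian parts with different subscripts are independent, and that in each coordinate, for $l\le l'\le n$,
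$${\rm cov}(Z_j^l,Z_j^{l'})={\rm cov}(Z_j^l,Z_j^\infty)=1-s_j^l\ ,\qquad{\rm cov}(\tilde Z_j^l,\tilde Z_j^{l'})=\lambda_j^l\ .\tag{12}$$

In one coordinate of this Gaussian model, (2) is the conditional expectation of $X_j$ given $Y_j$ and the values of $\phi_j,\beta_j$ up to the current sweep. Let $b^l=\lambda_j^l+\rho_j$ if the coordinate is observed, and $b^l=\lambda_j^l$ otherwise. Then
$$\omega_j^l=\frac{b^l(X_j-Z_j^l)+\eta^l}{1+s_j^lb^l}\ ,\qquad{\rm cov}(\eta^l,\eta^{l'})=b^l\ ,$$
where the noises $\eta^l$ are independent of $X_j$ and the $Z_j^l$. Averaging over coordinates gives, for $l\le l'$,
$$\langle x_j^l,X_j\rangle\to t_j^l\ ,\qquad\langle x_j^l,x_j^{l'}\rangle\to t_j^l\ ,\qquad\langle\omega_j^l,\omega_j^{l'}\rangle\to\nu_j^l\ .\tag{13}$$
Inner products between different times tend to zero.

The only adjoint part in $x_j^n$ is $\tilde Z_j^n$, with average coefficient $e_j^n$. The only value parts in $\omega_{j+1}^n$ are $Z_{j+1}^\infty$ and $Z_{j+1}^n$, with average coefficients $\nu_{j+1}^n$ and $-\nu_{j+1}^n$. Thus (10) and (11) give
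$$\begin{aligned}g_{j+1}(x_j^n)&\approx Z_{j+1}^{n+1}+\xi'(t_j^{n-1})\,e_j^n\,\omega_{j+1}^{n-1}\ ,\\ Dg_{j+1}(x_j^n)^*\omega_{j+1}^n&\approx\tilde Z_j^{n+1}+\lambda_j^{n+1}X_j-\big(\xi'(t_j^{n-1})\,\nu_{j+1}^n-\xi''(t_j^{n-1})\,\nu_{j+1}^{n-1}e_j^n\big)\,x_j^{n-1}\ .\end{aligned}$$
The last terms are exactly those removed by (4). By (13) and (1), the new Gaussian parts satisfy (12). Their covariances with parts of other times vanish, even under Assumption B, because $\xi(0)=0$ and $\langle\omega_j^l,\omega_{j'}^{l'}\rangle\to0$ for $j\ne j'$.

The matrix $\Gamma$ is block diagonal. By Lemma 2.1, each block is the covariance of a Brownian motion at distinct positive times. Hence $\Gamma$ is positive definite, as Lemma 3.2 requires. This completes the induction, and (13) gives $\|x_j^n-X_j\|^2\to e_j^n$ in probability.

By Lemma 3.1 and the local Lipschitz bounds on $g_j$ and $Dg_j$, a second induction shows that the ensemble iterates are $\approx$ the exact ones. Since $t_j^n<1$, we have $\tilde x_j\approx x_j^n$. Since $\|\tilde x_j\|\le1$, the convergence holds in $\mathbb L^1$. □

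## 4 Control of the Bayesian filter

By *information* we mean $2/m$ times the mutual information between $X_{0:k}$ and the stated data. We use the identity of [15]: if a block $U$ of coordinates is observed in independent Gaussian noise of precision $\rho$, then the derivative of the information with respect to $\rho$ is $\frac1m\mathbb E|U-\mathbb E[U\mid\text{data}]|^2$.

### 4.1 Independent drifts

Let Assumption A hold and $k\ge1$. Averaging over $G_k$ shows that $X_k$ is a mixture of centered isotropic Gaussian vectors with variance at most $1$. Recall also that $\mathbb E|\,\|X_k\|^2-1|\to0$.

Replace $Y_k$ by scalar observations $T_1,\dots,T_m$ of the coordinates of $X_k$. Their precisions $\rho^1,\dots,\rho^m\ge0$ belong to a fixed finite set and have a limiting empirical distribution $\pi$. Add an observation $S_\mu=\mu X_{k-1}+B_\mu$ of precision $\mu$, where $B$ is an independent Brownian motion.

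Let $J_a(\mu)$ be the information in $(Y_{0:k-1},T_{1:a},S_\mu)$. Given these data, let $\hat x_\mu$ and $P_\mu$ be the mean and covariance of $X_{k-1}$, and let $X^1,X^2,\dots$ be independent draws from its law. The derivative $e_a(\mu)=J_a'(\mu)=\mathbb E\,{\rm tr}P_\mu/m$ lies in $[0,1]$ and is nonincreasing.

**Lemma 4.1** *For every $K$, $\ \max_a\int_0^K\mathbb E\,|\langle X^1,X^2\rangle-1+e_a(\mu)|\,d\mu\to0$.*

Proof. The filtering equation is $d\hat x_\mu=P_\mu\,d\hat B_\mu$, where $\hat B$ is the innovation Brownian motion. Hence $\int_0^\infty\mathbb E\,{\rm tr}P_\mu^2\,d\mu\le m$. The conditional variance of $\langle X^1,X^2\rangle$ is $({\rm tr}P_\mu^2+2\hat x_\mu^*P_\mu\hat x_\mu)/m^2$, so we may replace this variable by its conditional mean $\|\hat x_\mu\|^2$. The latter has expectation $1-e_a(\mu)+o(1)$, and it remains to show that it concentrates.

Let $F(\mu)$ be the logarithm of the integral over $x_{0:k}$ of
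$$p(x_{0:k},Y_{0:k-1},T_{1:a}\mid G)\,\exp\big(S_\mu^*x_{k-1}-\tfrac12\mu|x_{k-1}|^2\big)\ .$$
The gradient of $F$ with respect to the data consists of $\hat x_\mu$ and posterior means of scaled noises. At fixed data, its gradient with respect to $G_j$ is the posterior mean of $W_j\Phi(\varpi(X_{j-1}))^*/q$. All these have Euclidean norm $O(\sqrt m)$ in $\mathbb L^4$. The data are functions of the underlying standard Gaussian variables, with a Jacobian of operator norm at most $C\prod_j(1+M_j)$. The Gaussian Poincaré inequality gives ${\rm var}\,F(\mu)\le Cm$ for $\mu\le K+1$.

By the Itô formula, $dF=\hat x_\mu^*d\hat B_\mu+\frac12|\hat x_\mu|^2d\mu$. For $h\le1$, the average of $\|\hat x\|^2$ over $[\mu,\mu+h]$ therefore has standard deviation at most $C/(h\sqrt m)$. Since $\hat x$ is a martingale, this average differs from $\|\hat x_\mu\|^2$ by at most $2(e_a(\mu)-e_a(\mu+h))^{1/2}$ in $\mathbb L^1$. The integral of this bound over $[0,K]$ is at most $2\sqrt{Kh}$. Let $m\to\infty$, and then $h\to0$. □

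Define the concave nondecreasing functions $\psi_a(e)=\log(1+\rho^a\sigma(e))$.

**Lemma 4.2** *We have $m\,(J_a(\mu)-J_{a-1}(\mu))=\psi_a(e_{a-1}(\mu))+\Delta_a(\mu)$, where $\max_a\int_0^K|\Delta_a|\,d\mu\to0$ for every $K$.*

Proof. Both main terms lie in $[0,\log(1+\rho^a)]$. By Lemma 4.1 and compactness, it is enough to show that $\Delta_a(\mu)\to0$ along any sequence such that $\rho^a=\rho'$ is constant, $e_{a-1}(\mu)\to e$ and $\langle X^1,X^2\rangle\to1-e$ in probability. Here the draws are conditional on the data before $T_a$.

Put $X^0=X_{k-1}$. Let $\gamma^0$ be coordinate $a$ of $X_k$, and for $l\ge1$ let $\gamma^l$ be coordinate $a$ of $f_k(X^l)$ plus an independent $\mathcal N(0,q)$ variable. The $X^l$ are exchangeable and independent of row $a$ of $G_k$. Hence any finite family of the $\gamma^l$ converges in law to a centered Gaussian family with variances $1$ and covariances $1-\sigma(e)$. Now
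$$m\,(J_a-J_{a-1})=-2\,\mathbb E\log\Theta-1\ ,\qquad\Theta=\mathbb E_1\exp\big(-\tfrac12(\zeta+\sqrt{\rho'}\,(\gamma^0-\gamma^1))^2\big)\ ,$$
where $\zeta$ is standard Gaussian and $\mathbb E_1$ averages over the draw of index $1$ and its noise.

The moments of $\Theta\in(0,1]$ are expectations of bounded continuous functions of $\zeta$ and finitely many $\gamma^l$. So $\Theta$ converges in law to its analogue for a Gaussian input of variance $\sigma(e)$. By the Jensen inequality, $\log\Theta$ is bounded in $\mathbb L^2$. The limit is therefore $\log(1+\rho'\sigma(e))$. □

**Proposition 4.3** *Under Assumption A, the information in $(Y_{0:k-1},T_{1:m})$ converges to*
$$\min_{e_0,\dots,e_{k-1}}\Big[\sum_{j=0}^{k-1}c(s_j,e_j)+\int\log(1+\rho's_k)\,\pi(d\rho')\Big]\ .$$

Proof (by induction). For $k=0$, this is the formula for a Gaussian channel. For $k\ge1$, the pair $(Y_{k-1},S_\mu)$ amounts to observing $X_{k-1}$ with precisions $\rho+\mu$ and $\mu$. Since $L(s,\mu)=\min_{0<e\le1}[c(s,e)+\mu e]$, the induction assumption gives
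$$J_0(\mu)\to\min_{0<e\le1}\,[\mathcal V(e)+\mu e]\ ,$$
where $\mathcal V(e)$ is the minimum of $\sum_{j<k}c(s_j,e_j)$ subject to $e_{k-1}=e$. The convergence is locally uniform, because $J_0$ is $1$–Lipschitz. Put $\psi=\frac1m\sum_a\psi_a$. We must show that $J_m(0)=\min(\mathcal V+\psi)+o(1)$.

Draw $\mu_m$ uniformly from $[0,h]$, and define $\mu_{a-1}=\mu_a+v_a/m$ for $a=m,\dots,1$, with bounded slopes $v_a\ge0$ chosen below.

*Lower bound.* Take $v_a=\psi_a'(e_{a-1}(\mu_a))$, which is a nondecreasing function of $\mu_a$. The map $\mu_a\mapsto\mu_{a-1}$ then expands distances. So each $\mu_a$ has density at most $1/h$ on a fixed bounded interval, and $\Delta_a(\mu_a)$ tends to zero in mean, uniformly in $a$. Concavity of $J_{a-1}$ and $\psi_a$ gives, for every $e$,
$$m\,(J_a(\mu_a)-J_{a-1}(\mu_{a-1}))\ge\psi_a(e_{a-1}(\mu_a))-v_ae_{a-1}(\mu_a)+\Delta_a(\mu_a)\ge\psi_a(e)-v_ae+\Delta_a(\mu_a)\ .$$
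Sum over $a$, choose $e$ to minimize $\mathcal V(e)+\mu_0e$, and average over $\mu_m$. This yields $J_m(0)+h\ge\min(\mathcal V+\psi)-o(1)$.

*Upper bound.* Fix $e$ and take $v_a=\psi_a'(e)$. Concavity now gives
$$m\,(J_a(\mu_a)-J_{a-1}(\mu_{a-1}))\le\psi_a(e)-v_ae+v_a\,\big(e_{a-1}(\mu_a)-e_{a-1}(\mu_{a-1})\big)+\Delta_a(\mu_a)\ .$$
The third term has mean $O(1/(mh))$, since $e_{a-1}$ is monotone and bounded. Summing and averaging gives $J_m(0)\le\mathcal V(e)+\psi(e)+h+o(1)$. Let $h\to0$. □

### 4.2 Full observation

The preceding proof uses the independence of the drifts. Under full observation, uniqueness gives a second route, which also covers autonomous systems. Let $\mathcal E_k(\rho,\tilde\rho)$ be the Bayesian error when the last observation has precision $\tilde\rho$ and the others have precision $\rho$.

**Proposition 4.4** *Under Assumption A or B, with full observation and $0<\tilde\rho\le\rho$,*
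$$\lim_{k\to\infty}\limsup_{m\to\infty}|\mathcal E_k(\rho,\tilde\rho)-e_\infty(\rho,\tilde\rho)|=0\ .$$

Proof. By Proposition 3.3 and Lemma 2.1, $\limsup_m\mathcal E_k(\rho,\tilde\rho)$ is at most the last term of a chain of length $k$ with $b=1$. By Proposition 2.3, it is enough to show that $\liminf_m\mathcal E_k(\rho,\tilde\rho)$ is at least the last term of the chain with $b=e_*$.

Let $\vartheta=\tilde\rho/\rho$. For $\tau>0$, let $\rho_j(\tau)$ be the precisions (8) with parameters $(\tau,\vartheta\tau)$ and $b=e_*(\tau)$. They satisfy $\rho_j(0+)=0$ and $\rho_j'\ge\vartheta$. For these precisions, (5) has a unique solution $e_j(\tau)$, which is continuous in $\tau$ by compactness. Let $\varepsilon_j(\tau)$ be the Bayesian error for $X_j$ given $Y_{0:k}$. Proposition 3.3 gives
$$\limsup_m\varepsilon_j(\tau)\le e_j(\tau)\ .\tag{14}$$

We compare the areas under the two sides. Given $G$, the differential entropy of $Y_{0:k}$ is at least that of $X_{0:k}$, which equals that of $(X_0,W_1,\dots,W_k)$. So the information at $\tau=T$ satisfies
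$$\int_0^T\sum_j\rho_j'\,\varepsilon_j\,d\tau\ge\log\rho_0(T)+\sum_{j=1}^k\log(q\rho_j(T))\ .\tag{15}$$
On the other hand, $\Psi(\tau)=\min\mathcal C_k$ is nonnegative and locally Lipschitz. By Lemma 2.1 and (6), $\Psi'=\sum_j\rho_j'e_j$ almost everywhere. Since $c(s,1/\rho)=\log(1+\rho s)$, evaluating $\mathcal C_k$ at $e_j=1/\rho_j(T)$ gives, for large $T$,
$$\int_0^T\sum_j\rho_j'\,e_j\,d\tau\le\Psi(T)\le\log(1+\rho_0(T))+\sum_{j=1}^k\log\big(1+\rho_j(T)\,\sigma(1/\rho_{j-1}(T))\big)\ .\tag{16}$$
The right sides of (15) and (16) differ by a quantity $\delta(T)$ that tends to zero as $T\to\infty$.

By (14) and dominated convergence, the negative parts of $e_j-\varepsilon_j$ contribute nothing in the limit. Therefore
$$\limsup_m\int_0^T\sum_j\rho_j'\,|e_j-\varepsilon_j|\,d\tau\le\delta(T)\ .$$
The left side is nondecreasing in $T$, so it vanishes for every $T$. Since $\varepsilon_k$ is monotone and $e_k$ is continuous, $\varepsilon_k(\rho)\to e_k(\rho)$. Finally, $\mathcal E_k(\rho,\tilde\rho)\ge\varepsilon_k(\rho)$, because $\rho_0(\rho)\ge\rho$. □

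## 5 Comparison of the filters

### 5.1 Limit of the Bayesian error

**Theorem 5.1** *Let Assumption A hold, with $\alpha\in(0,1]$ and $k\ge1$. As $m\to\infty$,*
$$\frac2m\,I(X_{0:k};Y_{0:k}\mid G)\to\min\mathcal C_k\ .$$
*If $s^-$ and $s^+$ are the smallest and largest values of $s_k$ among the minimizers, then*
$$\bar e(s^-)\le\liminf_m\mathcal E_k\le\limsup_m\mathcal E_k\le\bar e(s^+)\ .$$
*For all but countably many $r$, we have $s^-=s^+$, so that $\mathcal E_k$ converges.*

Proof. The first claim is Proposition 4.3. Below we use that, when $\mathcal C_k$ is perturbed, limit points of minimizers are minimizers.

Add an observation of $X_k$ with precision $\mu$. This raises the information by at most $\mu\,\mathcal E_k$. In the limit, it raises it by at least $L(s,\mu)-L(s,0)$, where $s$ is the value of $s_k$ at a minimizer of the perturbed problem. Letting $\mu\to0$ gives the lower bound.

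Let $v$ be the error for the first coordinate of $X_k$, given all observations except that of this coordinate at time $k$. The rows of $G_k$ are exchangeable, so unobserved coordinates have error at most $v$. By a linear update, observed coordinates have error at most $v/(1+\rho v)$. It is therefore enough to show that $\limsup v\le s^+$.

Lower to $\rho'\le\rho$ the precision of $\lfloor\delta m\rfloor$ observed coordinates of $X_k$. Each of them then has error at least $v-3\rho'$. Indeed, the derivative of a scalar error with respect to its own precision is minus the mean squared conditional variance, which is at least $-3$ here. Integrating over $\rho'\in[0,\eta]$ and using Proposition 4.3 gives
$$\delta\eta\,(\limsup v-3\eta)\le\delta\log(1+\eta s^\delta)\le\delta\eta\,s^\delta\ ,$$
where $s^\delta$ comes from a minimizer for $\rho'=0$. Let $\eta\to0$ and $\delta\to0$.

By (6), $\partial_sc$ is nonincreasing in $e$, so $\mathcal C_k$ is submodular. The coordinatewise minimum and maximum of two minimizers are thus minimizers. If $s^-<s^+$, there are two ordered minimizers with different values of $s_k$. Now $\partial_\rho c$ is nondecreasing in $s$ and $e$, and $\partial_\rho L(s,0)$ increases strictly in $s$. So $\partial_\rho\mathcal C_k$ differs at these two minimizers, and $\min\mathcal C_k$ is not differentiable at this $\rho$. But $\min\mathcal C_k$ is concave in $\rho$, as a limit of concave functions, so this happens at most countably often. □

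In particular, under Assumption A and for any $\alpha$, the iterated filter with $w=k$ attains the Bayesian error as $n\to\infty$ whenever (5) has a unique solution.

### 5.2 Convergence of the iterated filter to the Bayesian filter

In this subsection and the next, $o(1)$ denotes a quantity such that $\lim_k\limsup_m|o(1)|=0$.

**Theorem 5.2** *Let Assumption A or B hold, with full observation, any $\xi$ as in Section 1.1 and any $r>0$. Then $\mathcal E_k=e_{\rm B}+o(1)$, with $e_{\rm B}$ defined in Proposition 2.3.*

*Moreover, for every $\varepsilon>0$ and every integer $m_0$, there exist $w$ and $n$, depending only on $(\xi,r,\varepsilon,m_0)$, with the following property. For every fixed $k\ge w$, if $N/m\to\infty$, then*
$$\limsup_m\mathbb E\|\tilde x_k-\widehat X_k\|^2\le\varepsilon\qquad\text{and}\qquad\limsup_m\mathbb E\sup_\theta\Big|\frac1N\sum_{i=1}^N\theta(X_k^{i,a})-\int\theta\,d\mu_k\Big|\le\varepsilon\ .$$
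*Here $(X_k^{i,a})$ is the analysis ensemble, and $\theta$ ranges over the functions of the first $m_0$ coordinates that are bounded by $1$ and $1$–Lipschitz.*

Proof. The first claim is Proposition 4.4. By Lemma 2.1 and Proposition 2.3, $e_k^n$ is arbitrarily close to $e_{\rm B}$ if $w$ and then $n$ are large. By orthogonality,
$$\mathbb E\|\tilde x_k-\widehat X_k\|^2=\mathbb E\|\tilde x_k-X_k\|^2-\mathcal E_k\ ,$$
so Proposition 3.3 gives the claim on the mean. It also gives $\mathbb E|\,\|X_k-\widehat X_k\|^2-e_{\rm B}|=o(1)$.

Let $P$ be the covariance of $\mu_k$. A linear update with an extra observation of precision $\delta$ shows that
$$\mathcal E_k(\rho,\rho)-\mathcal E_k(\rho+\delta,\rho+\delta)\ge\tfrac1m\mathbb E\,{\rm tr}\,\big(P-P(I+\delta P)^{-1}\big)\ge\tfrac1m\big(\mathbb E\lambda_{\max}(P)-1/\delta\big)\ .$$
Since $e_\infty$ is continuous, $\mathbb E\lambda_{\max}(P)/m=o(1)$. Let $U^1,U^2$ be independent draws from $\mu_k$, centered at $\widehat X_k$. Then $\mathbb E|\langle U^1,U^2\rangle|\le\mathbb E({\rm tr}P^2)^{1/2}/m=o(1)$.

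We now argue as in [11]. The joint law of $(U^1,U^2)$ is invariant under rotations, and their Gram matrix tends to $e_{\rm B}I_2$. Hence, in the iterated limit, their first $m_0$ coordinates converge in law to two independent $\mathcal N(0,e_{\rm B}I)$ vectors. For each bounded continuous function of these coordinates of $U^1$, the conditional expectation given the data therefore converges in $\mathbb L^2$ to its Gaussian value. It follows that the expected bounded Lipschitz distance between the marginals of $\mu_k$ and of $\mathcal N(\widehat X_k,e_{\rm B}I)$ is $o(1)$.

By symmetry, the first $m_0$ coordinates of $\tilde x_k-\widehat X_k$ have total mean square $m_0\,\mathbb E\|\tilde x_k-\widehat X_k\|^2$. The law of large numbers for the analysis ensemble completes the proof. □

### 5.3 Excess error of the ensemble Kalman filter

Call an estimate *affine* if it has the form $b+KY_k$, where $b$ and $K$ depend only on $G$, $Y_{0:k-1}$ and independent randomness. The EnKF mean is affine for every ensemble size, and so is the mean of its limit in [18]. This remains true with any inflation or localization chosen before $Y_k$ is seen.

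**Theorem 5.3** *Let Assumption A or B hold, with full observation, and suppose that $\xi$ is not linear. There exists $\delta_0>0$, depending only on $\xi$ and $r$, such that all affine estimates $X_k^{\rm aff}$ satisfy*
$$\liminf_{k\to\infty}\liminf_{m\to\infty}\mathbb E\|X_k^{\rm aff}-X_k\|^2\ge e_{\rm B}+\delta_0\ .$$

Proof. Let $\mathcal G$ be generated by $(G,Y_{0:k-1})$, and let $\bar X$ and $P$ be the mean and covariance of $X_k$ given $\mathcal G$. Put $\eta=Y_k-\bar X$ and $\Sigma=P+rI$. It is enough to treat the best affine estimate, $X^{\rm aff}=\bar X+P\Sigma^{-1}\eta$. We construct a quadratic function of $\eta$ that is correlated with its error.

*A third moment.* Run the exact iteration on the window $0,\dots,k-1$, with enough sweeps that its final variance $e=1-t$ tends to $e_{\rm B}$ as $k\to\infty$. Let $x=\tilde x_{k-1}$ and $\omega=Y_k-g_k(x)$. Define
$$h(v)=1_{\{M_k\le M\}}\,D^2g_k(x)\,[Dg_k(x)^*v,\,Dg_k(x)^*v]\ .$$
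This quadratic map is $\mathcal G$–measurable and satisfies $\|h(v)-h(v')\|\le C\|v-v'\|\,(\|v\|+\|v'\|)$.

Since $\beta_{k-1}=0$, the vector $x$ contains no adjoint Gaussian part. Thus (10) gives $g_k(x)\approx Z$, where ${\rm var}\,Z={\rm cov}(Z,Z_k^\infty)=\xi(t)$. Hence $\|X_k-g_k(x)\|^2\to\sigma(e)$. Next, (11) gives
$$A=Dg_k(x)^*\omega\approx\tilde Z+\xi'(t)\,(X_{k-1}-x)\ ,$$
with $\tilde Z$ nondegenerate and independent of the earlier Gaussian vectors. So $\langle A,x\rangle\to0$ and $\langle A,X_{k-1}\rangle\to\xi'(t)\,e$.

For $\tau\ne0$, the limiting Gram matrix of $X_{k-1}$, $x$ and $x+\tau A$ is positive definite, and so are its entrywise powers. We may therefore apply (10) at $x+\tau A$, which gives
$$\langle\omega,g_k(x+\tau A)\rangle\to\xi(t+\tau\xi'(t)e)-\xi(t)+\tau\,\xi'(t)\,(\sigma(e)+r)\ .$$
Both sides are polynomials in $\tau$ of bounded degree. Comparing the coefficients of $\tau^2$, and using the moment bounds, we obtain
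$$\mathbb E\langle\omega,h(\omega)\rangle=\chi+o(1)\ ,\qquad\chi=\xi''(1-e_{\rm B})\,\xi'(1-e_{\rm B})^2\,e_{\rm B}^2>0\ .$$

*The forecast distribution.* For $0<\tilde\rho\le\rho$, Proposition 4.4 gives
$$e_\infty(\rho,\tilde\rho)-o(1)\le\tfrac1m\mathbb E\,{\rm tr}\,P(I+\tilde\rho P)^{-1}\le\tfrac1m\mathbb E\,{\rm tr}P\le\mathbb E\|X_k-g_k(x)\|^2=\sigma(e_{\rm B})+o(1)\ .\tag{17}$$
As $\tilde\rho\to0$, the two ends meet, by Proposition 2.3. By orthogonality, $\mathbb E\|\bar X-g_k(x)\|^2=o(1)$, and hence $\mathbb E\langle\eta,h(\eta)\rangle=\chi+o(1)$.

Let $\Pi$ be the spectral projector of $P$ on $[0,1/\tilde\rho]$. An eigenvalue $\lambda>1/\tilde\rho\ge r$ satisfies $\lambda+r\le4\,(\lambda-\lambda/(1+\tilde\rho\lambda))$. So (17) gives
$$\mathbb E\|(I-\Pi)\eta\|^2\le4\,\big(\sigma(e_{\rm B})-e_\infty(\rho,\tilde\rho)\big)+o(1)\ .$$
Fix $\tilde\rho$ small enough that $\mathbb E\langle\eta,\Pi h(\eta)\rangle\ge\chi/2-o(1)$.

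*The correlation.* Put $T=\Sigma\,\Pi\,h(\eta)$, so that $\mathbb E\|T\|^2\le C^2(r+1/\tilde\rho)^2$. The divergence of $T$ with respect to $\eta$ is linear in $\eta$, with $\mathcal G$–measurable coefficients, and so has mean zero. Gaussian integration by parts gives $\mathbb E\langle V_k,T\rangle=0$. Since $X_k-X^{\rm aff}=r\Sigma^{-1}\eta-V_k$, and $T$ is a function of the data,
$$\mathbb E\langle\widehat X_k-X^{\rm aff},T\rangle=\mathbb E\langle X_k-X^{\rm aff},T\rangle=r\,\mathbb E\langle\eta,\Pi h(\eta)\rangle\ge r\chi/2-o(1)\ .$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat X_k-X^{\rm aff}\|^2\ge\delta_0-o(1)$, where $\sqrt{\delta_0}=r\chi/(2C(r+1/\tilde\rho))$. Adding $\mathcal E_k=e_{\rm B}+o(1)$ proves the theorem. □

The proof shows that the loss remains even if the Kalman update is given the exact Bayesian forecast.

### 5.4 Sparse observations

**Theorem 5.4** *Let Assumption A hold, with $\xi(t)=(1-q)\,t^2$, $r=q$, $\alpha\le1/8$ and $k\ge1/\alpha$. Then $\limsup_m\mathcal E_k\le Cq$, where $C$ depends only on $k$ and $\alpha$. In contrast, for every $q$, $w$ and $n$, the limiting error of the iterated filter with $N/m\to\infty$ is at least $2/3$.*

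Proof. Since $c(s,q)\le\log(1+s/q)$ and $\sigma(q)\le3q$, the choice $e_j=q$ gives
$$\min\mathcal C_k\le\log(1/q)+(k+1)\log4\ .$$
For an arbitrary sequence, put $y_j=\log(s_j/q)\ge0$ and $y=\min_{1\le j\le k}y_j$. Taking $\lambda=1/e_j$ in the definition of $c$, and using $s_{j+1}\ge e_j$, gives
$$c(s_j,e_j)\ge\alpha y_j+(1-\alpha)(y_j-y_{j+1})^+-1\ .$$
Therefore, since $\alpha(k-1)\ge1-\alpha$,
$$\mathcal C_k\ge y_0+\alpha\sum_{j=1}^ky_j-(1-\alpha)\,y-k\ge\log(1/q)+\alpha y_k-k\ .$$
Every minimizer thus has $s_k\le Cq$, and Theorem 5.1 gives the first claim.

For the second, we check that (1) preserves the bounds $s\ge8/9$ and $\lambda\le3/16$. They imply
$$e\ge\frac{1-\alpha}{9/8+3/16}\ge\frac23\ ,\qquad\nu\le\frac98\,\alpha+\frac9{56}\,(1-\alpha)\le\frac9{32}\ .$$
At the next sweep, $s\ge1-(1/3)^2=8/9$ and $\lambda\le\frac23\cdot\frac9{32}=\frac3{16}$. Proposition 3.3 concludes the proof. □

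## 6 Conclusion and perspectives

For fully observed random polynomial systems, in the limit of large dimension and then large time, we have shown that

- the bias identified in [18] persists and costs the EnKF a fixed amount of error per coordinate, whenever the polynomial is nonlinear,
- this loss can be removed at polynomial cost, without weights, derivatives or localization, however strong the nonlinearity is.

The remedy is to run the model again from states corrected by later observations. Theorem 5.3 shows that some nonlinear use of the current observation is necessary.

Several questions remain open. Our estimates are not uniform in time at fixed dimension. The analysis ensemble has isotropic spread, and we claim only that its mean and fixed–dimensional marginals approximate those of the Bayesian filter. The formula of Theorem 5.1 is not proved for partially observed autonomous systems, and none of the theorems applies to a prescribed physical model. Finally, Theorem 5.4 exhibits sparse observations that nearly determine the state while the iteration fails. We do not know whether every polynomial time filter fails there.

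## References

[1] L. Bachschmid-Romano and M. Opper. Inferring hidden states in a random kinetic Ising model: replica analysis. arXiv:1405.4164, 2014.

[2] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 174, 2019.

[3] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57, 2011.

[4] A. Bereyhi, B. Loureiro, F. Krzakala, R. R. Müller, and H. Schulz-Baldes. Bayesian inference with nonlinear generative models: comments on secure learning. arXiv:2201.09986, 2022.

[5] M. Bocquet and P. Sakov. An iterative ensemble Kalman smoother. *Quarterly Journal of the Royal Meteorological Society*, 140, 2014.

[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

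[7] B. Bravi, M. Opper, and P. Sollich. Inferring hidden states in Langevin dynamics on large networks: average case performance. arXiv:1607.01622, 2016.

[8] E. Calvello, P. Monmarché, A. M. Stuart, and U. Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800, 2024.

[9] H.-B. Chen and J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615, 2021.

[10] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 6, 2017.

[11] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

[12] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49, 2021.

[13] G. Evensen. Sequential data assimilation with a nonlinear quasi–geostrophic model using Monte Carlo methods to forecast error statistics. *Journal of Geophysical Research*, 99(C5), 1994.

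[14] Y. V. Fyodorov. A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. *Journal of Statistical Physics*, 175, 2019.

[15] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

[16] F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.

[17] I. Klebanov, C. Schillings, and D. Wrischnig. Mixture-weighted ensemble Kalman filter with quasi-Monte Carlo transport. arXiv:2601.18992, 2026.

[18] F. Le Gland, V. Monbet, and V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. Research Report 7014, INRIA, 2009.

[19] A. Manoel, F. Krzakala, M. Mézard, and L. Zdeborová. Multi-layer generalized linear estimation. *IEEE International Symposium on Information Theory*, 2017.

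[20] M. Morzfeld, D. Hodyss, and C. Snyder. What the collapse of the ensemble Kalman filter tells us about particle filters. arXiv:1512.03720, 2015.

[21] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. arXiv:1010.5141, 2010.

[22] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25, 2015.

[23] G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, 65, 2019.

[24] C. Snyder, T. Bengtsson, P. Bickel, and J. Anderson. Obstacles to high–dimensional particle filtering. *Monthly Weather Review*, 136, 2008.
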